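\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nrm}[1]{\|#1\|_\infty}

\begin{document}
\begin{frontmatter}

\title{A Maximum Principle Proof of Convergence for Non-commutative\\ Discretize-then-Optimize Algorithms with the Trapezoidal Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Liu and Wang on unconstrained distributed control of the Poisson equation in the unit square. For $C^6$ solutions and uniform meshes, the discretize-then-optimize algorithm built from the compact nine-point scheme and the trapezoidal rule converges in the infinity norm, with order four in the state and control and order two in the adjoint state. Here the compact right-hand sides include the boundary values of the data; we show that the theorem fails if nonzero boundary values are dropped. We treat state and control as one complex unknown and observe that its stencil is diagonally dominant. The triangle inequality and a quadratic barrier then replace both the energy estimate and the discrete Sobolev inequality of the original proof. The same argument covers their other four convergence theorems, with a stability constant $1/8$ for every mesh size and regularization parameter.
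\end{abstract}

\begin{keyword}
elliptic optimal control \sep discretize-then-optimize \sep compact finite difference scheme \sep discrete maximum principle \sep trapezoidal rule
\end{keyword}

\end{frontmatter}

\section{Introduction}

An optimal control problem governed by a PDE \cite{Lions} can be turned into an algebraic system in two ways. The optimize-then-discretize (OD) approach discretizes the continuous optimality conditions. The discretize-then-optimize (DO) approach takes the optimality conditions of a discretized problem. A discretization is called commutative if the two systems agree. Otherwise, the convergence of the DO algorithm needs an argument of its own.

For distributed control of the Poisson equation, finite difference OD algorithms were studied by Borz\`i, Kunisch and Kwak \cite{BKK} at second order and by Borz\`i \cite{Borzi} at fourth order. Liu and Wang \cite{LW} showed that a DO algorithm can converge without being commutative. Their main theorem \cite[Theorem 3.1]{LW} says that, for $C^6$ solutions on the unit square, the compact nine-point scheme with the trapezoidal rule gives a fourth-order accurate state and control. They first eliminate the adjoint state, which reduces the DO system to the OD system. They then analyze the OD system by a coupled energy estimate, and reach the infinity norm through a discrete Sobolev inequality for the nine-point operator, quoted from \cite{Samarskii}.

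In this work, we keep their elimination and replace the analysis by one pointwise inequality. The state $z$ and control $u$ are combined into $w=z+\ii\sqrt\alpha\,u$, where $\alpha$ is the weight of the control cost. The compact stencil for $w$ has center weight $20+8\ii t$, four edge weights $-4+\ii t$ and four corner weights $-1$, with $t$ real. The modulus of the center weight grows with $|t|$ by at least as large a factor as the others. Hence the modulus of the error can be estimated as in a scalar Poisson problem. No inner product, embedding inequality or eigenfunction expansion is needed.

The tools are classical. The complex form of the optimality system is familiar from iterative solvers; see, e.g., \cite{Benamou,BBCW}. Passing to moduli is the idea behind Ostrowski's comparison matrices \cite{Ostrowski} and Kato's inequality \cite{Kato,DM}, and the barrier argument goes back to Gerschgorin \cite{Gerschgorin}. The closest work in method is by Gong, Kwok and Tan \cite[Lemmas 3.1 and 4.4]{GKT}. To analyze Schwarz iterations, they showed that $|w|^2$ is subharmonic for the homogeneous optimality system and for its five-point discretization. There, state and control are coupled only at the center of the stencil. In the compact scheme they are also coupled at neighboring nodes, and our contribution is the observation that diagonal dominance survives this coupling.

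One convention has to be made explicit. The fourth-order proofs in \cite{LW} start from an $O(h^4)$ truncation error, which presupposes that the compact right-hand sides include the boundary values of the data. We state this as \eqref{data}. Proposition \ref{prop} shows that the fourth-order theorems are false if nonzero boundary values are discarded instead.

Section \ref{sOD} introduces the OD algorithms and the stability lemma. Section \ref{sDO} contains the main theorem, Section \ref{sReg} its regularized version, and Section \ref{sEnd} some conclusions. The proofs are in the appendices.

\section{Optimize-then-Discretize algorithms and a discrete maximum principle}\label{sOD}

Let $\Omega=(0,1)^2$ and $\alpha>0$, and let $f,g$ be real-valued data. The problem is
\[
\min_{u\in L^2(\Omega)}\ \frac12\int_\Omega (z-g)^2+\frac\alpha2\int_\Omega u^2
\qquad\text{subject to}\quad -\Delta z=u+f\ \text{in }\Omega,\quad z=0\ \text{on }\partial\Omega .
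\]
Its solution and the adjoint state $p$ are characterized by \cite{Lions}
\begin{equation}\label{KKT}
\text{(KKT)}\quad\left\{
\begin{aligned}
-\Delta z-u&=f\quad\text{in }\Omega,\qquad z=0\quad\text{on }\partial\Omega,\\
-\Delta p+z&=g\quad\text{in }\Omega,\qquad p=0\quad\text{on }\partial\Omega,\\
\alpha u-p&=0\quad\text{in }\Omega.
\end{aligned}\right.
\end{equation}
The solution will always be at least $C^4(\overline\Omega)$, so $f$, $g$ and these equations extend continuously to $\overline\Omega$.

Take the uniform mesh of size $h=1/N$, $N\ge2$, with interior nodes $\Omega_h$. We write $\nrm{v}=\max_{\Omega_h}|v|$, and $|v|_k$ for the largest modulus on $\overline\Omega$ of a partial derivative of order $k$. The letter $C$ denotes absolute constants. With the central second difference quotients $\delta_x^2,\delta_y^2$ and $\Delta_h=\delta_x^2+\delta_y^2$, the compact scheme uses the stencils
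\begin{equation}\label{FR}
F_h=-\Delta_h-\frac{h^2}{6}\delta_x^2\delta_y^2
=\frac1{6h^2}\begin{bmatrix}-1&-4&-1\\-4&20&-4\\-1&-4&-1\end{bmatrix},
\qquad
R_h=I_h+\frac{h^2}{12}\Delta_h
=\frac1{12}\begin{bmatrix}0&1&0\\1&8&1\\0&1&0\end{bmatrix}.
\end{equation}
Stencils are evaluated on $\Omega_h$. A function on $\overline\Omega$ enters with its own boundary values. A vector indexed by $\Omega_h$, such as $z_h,u_h,p_h,f_h,g_h$ below, is extended by zero, so stencils act on vectors as square matrices. Evaluating $R_hv$ at a node where $|v|$ is largest gives
\begin{equation}\label{Rinv}
\nrm{v}\le3\nrm{R_hv}\qquad\text{for every vector }v.
\end{equation}

To treat the orders $m=2$ and $m=4$ together, put
\[
(A_h,B_h)=(-\Delta_h,I_h)\quad\text{if }m=2,\qquad (A_h,B_h)=(F_h,R_h)\quad\text{if }m=4 .
\]
The OD algorithm of order $m$ is
\begin{equation}\label{OD}
\text{(OD-$m$)}\quad\left\{
\begin{aligned}
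A_hz_h-B_hu_h&=B_hf_h,\\
A_hp_h+B_hz_h&=B_hg_h,\\
\alpha u_h-p_h&=0.
\end{aligned}\right.
\end{equation}
Its right-hand sides are the usual stencil averages of the data:
\begin{equation}\label{data}
B_hf_h=B_hf,\qquad B_hg_h=B_hg\qquad\text{on }\Omega_h .
\end{equation}
By \eqref{Rinv}, this determines $f_h,g_h$ and places no restriction on $f,g$. If $m=2$, or if the data vanish on $\partial\Omega$, then $f_h,g_h$ are simply the nodal values.

All our convergence results rest on the following lemma.

\begin{lemma}\label{lem}
Let $m\in\{2,4\}$ and $\beta\in\mathbb R$. Every complex grid function $v$ with zero boundary values satisfies
\[
\nrm{v}\le\tfrac18\nrm{(A_h+\ii\beta B_h)v}.
\]
\end{lemma}
\begin{proof}
The proof is in \ref{appA}.
\end{proof}

We measure errors through
\[
w=z+\ii\sqrt\alpha\,u,\qquad w_h=z_h+\ii\sqrt\alpha\,u_h ,
\]
so that $\nrm{w-w_h}$ bounds both $\nrm{z-z_h}$ and $\sqrt\alpha\,\nrm{u-u_h}$.

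\begin{theorem}\label{thmOD}
Let $m\in\{2,4\}$, let the solution of \eqref{KKT} lie in $C^{m+2}(\overline\Omega)$, and let $f_h,g_h$ be given by \eqref{data}. Then \eqref{OD} has a unique solution, and
\begin{equation}\label{est}
\nrm{w-w_h}\le Ch^m|w|_{m+2}.
\end{equation}
In particular, $z_h$, $u_h$ and $p_h=\alpha u_h$ converge with order $m$ in the infinity norm.
\end{theorem}
\begin{proof}
The proof is in \ref{appB}.
\end{proof}

\section{Discretize-then-Optimize algorithms with the trapezoidal rule}\label{sDO}

Up to scaling and an additive constant, the trapezoidal rule gives the discrete problem
\begin{equation}\label{Jh}
\min\ \frac12(z_h-g_h)^T(z_h-g_h)+\frac\alpha2u_h^Tu_h
\qquad\text{subject to}\quad A_hz_h-B_hu_h=B_hf_h .
\end{equation}
Since $A_h$ and $B_h$ are symmetric, its optimality system is
\begin{equation}\label{DO}
\text{(DO-$m$-Trap)}\quad\left\{
\begin{aligned}
A_hz_h-B_hu_h&=B_hf_h,\\
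A_hp_h+z_h&=g_h,\\
\alpha u_h-B_hp_h&=0.
\end{aligned}\right.
\end{equation}
For $m=2$ this is \eqref{OD}. For $m=4$ the two systems differ, and this is the case of the main theorem.

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{LW}}]\label{thmDO}
Let the solution of \eqref{KKT} lie in $C^6(\overline\Omega)$, and let $f_h,g_h$ be given by \eqref{data} with $m=4$. Then \textnormal{(DO-4-Trap)} has a unique solution, and
\[
\nrm{z-z_h}+\sqrt\alpha\,\nrm{u-u_h}\le Ch^4|w|_6,\qquad
\nrm{p-p_h}\le\tfrac12h^2|p|_2+C\sqrt\alpha\,h^4|w|_6 .
\]
\end{theorem}
\begin{proof}
The proof is in \ref{appC}.
\end{proof}

The notation of \cite{LW} could also be read as taking interior nodal values for $f_h$ or $g_h$ in all cases. For a function that vanishes on $\partial\Omega$, this agrees with \eqref{data}. For any other function, fourth-order accuracy is lost.

\begin{proposition}\label{prop}
Let $m=4$ and let the solution of \eqref{KKT} lie in $C^6(\overline\Omega)$. Suppose that $g_h$ is the vector of interior nodal values of $g$ and that $g\not\equiv0$ on $\partial\Omega$, or that the same holds for $f_h$ and $f$. Then there is $c>0$ such that the solutions of \eqref{OD} and \eqref{DO} satisfy $\nrm{w-w_h}\ge ch^2$ for all small $h$.
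\end{proposition}
\begin{proof}
The proof is in \ref{appD}.
\end{proof}

\begin{remark}
The proposition applies, for instance, to $z=0$, $u=x(1-x)y(1-y)$, $p=\alpha u$, where $f=-u$ and $g=2\alpha\,[x(1-x)+y(1-y)]$. It also shows that Theorem \ref{thmDO} covers every case in which the nodal reading of \cite[Theorem 3.1]{LW} is true.
\end{remark}

\section{Regularized Discretize-then-Optimize algorithms with the trapezoidal rule}\label{sReg}

The $H_1$ regularization of \cite{LW} inserts the weight $M_h=I_h-\gamma\Delta_h$ into both quadratic forms in \eqref{Jh}. The optimality system becomes
\begin{equation}\label{Reg}
\text{(DO-$m$-Trap-Reg)}\quad\left\{
\begin{aligned}
A_hz_h-B_hu_h&=B_hf_h,\\
A_hp_h+M_hz_h&=M_hg_h,\\
\alpha M_hu_h-B_hp_h&=0,
\end{aligned}\right.
\end{equation}
which is \eqref{DO} when $\gamma=0$. Liu and Wang take $\gamma=1$ for $m=2$ and $\gamma=h^{-2}$ for $m=4$.

\begin{theorem}\label{thmReg}
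Under the assumptions of Theorem \ref{thmOD}, the system \eqref{Reg} has a unique solution for every $\gamma\ge0$. Its state and control are those of \eqref{OD}, and therefore satisfy \eqref{est}.
\end{theorem}
\begin{proof}
The proof is in \ref{appC}.
\end{proof}

Table \ref{tab} matches these results with the five convergence theorems of \cite{LW}.

\begin{table}[ht]
\centering
\caption{Convergence in the infinity norm, with the data \eqref{data}.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Scheme & Regularity & $z_h,u_h$ & $p_h$ & In \cite{LW} & Here\\ \hline
(OD-2) $=$ (DO-2-Trap) & $C^4$ & $O(h^2)$ & $O(h^2)$ & Thm 2.1 & Thm \ref{thmOD}\\ \hline
(OD-4) & $C^6$ & $O(h^4)$ & $O(h^4)$ & Thm 2.2 & Thm \ref{thmOD}\\ \hline
(DO-4-Trap) & $C^6$ & $O(h^4)$ & $O(h^2)$ & Thm 3.1 & Thm \ref{thmDO}\\ \hline
(DO-2-Trap-Reg) & $C^4$ & $O(h^2)$ & -- & Thm 4.1 & Thm \ref{thmReg}\\ \hline
(DO-4-Trap-Reg) & $C^6$ & $O(h^4)$ & -- & Thm 4.2 & Thm \ref{thmReg}\\ \hline
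\end{tabular}
\end{table}

\section{Conclusions}\label{sEnd}

In the complex variable $w$, the five-point and compact optimality systems are diagonally dominant scalar schemes. Their stability follows from the barrier argument for the Poisson equation, with the same constant and without any condition linking $h$ and $\alpha$. The argument measures the truncation error in the infinity norm, whereas the energy method needs only its discrete $l^2$ norm; under the smoothness assumed in \cite{LW}, both are $O(h^m)$. The regularized Simpson schemes left open in \cite{LW} are not covered, because their weights do not commute with $A_h$.

\appendix

\section{Proof of Lemma \ref{lem}: stability in the infinity norm}\label{appA}

We claim that
\begin{equation}\label{kato}
A_h|v|\le|(A_h+\ii\beta B_h)v|\qquad\text{on }\Omega_h .
\end{equation}
For $m=2$ this is the triangle inequality, since $|4+\ii\beta h^2|\ge4$. For $m=4$, put $t=\beta h^2/2$ and $s=|1+\ii t/4|\ge1$. The center, edge and corner weights of $6h^2(F_h+\ii\beta R_h)$ satisfy
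\[
|20+8\ii t|\ge|20+5\ii t|=20s,\qquad |-4+\ii t|=4s,\qquad |-1|\le s .
\]
The triangle inequality gives $sF_h|v|\le|(F_h+\ii\beta R_h)v|$, and dividing by $s\ge1$ proves \eqref{kato}.

The function $\varphi=x(1-x)/2$ satisfies $A_h\varphi=1$ and $0\le\varphi\le1/8$. Take any $r>\nrm{(A_h+\ii\beta B_h)v}$. By \eqref{kato}, the function $\psi=|v|-r\varphi$ has $A_h\psi<0$ on $\Omega_h$. At an interior maximum we would have $A_h\psi\ge0$, because the weights of $A_h$ sum to zero and only the central one is positive. So $\psi$ takes its maximum over the grid at a boundary node, where $\psi\le0$. Hence $|v|\le r\varphi\le r/8$ for every such $r$. \qed

\section{Proof of Theorem \ref{thmOD}: the accuracy of the scheme (\ref{OD})}\label{appB}

Let $\beta=1/\sqrt\alpha$. In each of \eqref{KKT} and \eqref{OD}, substitute the third equation into the second, and add $\ii\beta$ times the result to the first:
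\begin{equation}\label{complex}
-\Delta w+\ii\beta w=f+\ii\beta g,\qquad
(A_h+\ii\beta B_h)w_h=B_h(f_h+\ii\beta g_h).
\end{equation}
By Lemma \ref{lem}, zero data force $w_h=0$, so the square system \eqref{OD} is nonsingular. Applying $B_h$ to the first equation of \eqref{complex} and subtracting the second gives
\begin{equation}\label{error}
(A_h+\ii\beta B_h)(w-w_h)=\tau+B_h(f-f_h)+\ii\beta B_h(g-g_h),\qquad \tau=A_hw+B_h\Delta w .
\end{equation}
The data terms vanish by \eqref{data}, and $w=0$ on $\partial\Omega$. Thus Lemma \ref{lem} gives $\nrm{w-w_h}\le\nrm{\tau}/8$.

It remains to bound $\tau$, the usual truncation error for the Poisson equation. For $m=2$, Taylor's formula gives $\tau=\Delta w-\Delta_hw=O(h^2|w|_4)$. For $m=4$, Taylor's formula and \eqref{FR} give
\begin{align*}
-F_hw&=\Delta w+\frac{h^2}{12}(w_{xxxx}+w_{yyyy})+\frac{h^2}{6}w_{xxyy}+O(h^4|w|_6),\\
R_h\Delta w&=\Delta w+\frac{h^2}{12}\Delta^2w+O(h^4|w|_6).
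\end{align*}
The explicit terms agree, so $\nrm{\tau}\le Ch^4|w|_6$. \qed

\section{Proof of Theorems \ref{thmDO} and \ref{thmReg}: the accuracy of the schemes (\ref{DO}) and (\ref{Reg})}\label{appC}

We eliminate $p_h$, following \cite{LW}. The matrices $\delta_x^2$ and $\delta_y^2$ commute because they act on different indices. Hence so do $A_h$, $B_h$ and $M_h$, which are polynomials in them. In \eqref{Reg}, add $B_h$ times the second equation to $A_h$ times the third:
\[
M_h(\alpha A_hu_h+B_hz_h-B_hg_h)=0 .
\]
The matrix $M_h$ is strictly diagonally dominant and can be cancelled, so $(z_h,u_h,\alpha u_h)$ solves \eqref{OD}. This determines $z_h$, $u_h$ and $p_h=\alpha B_h^{-1}M_hu_h$ uniquely, so the square system \eqref{Reg} is nonsingular. Theorem \ref{thmReg} follows.

The case $m=4$, $\gamma=0$ gives the first estimate of Theorem \ref{thmDO}. In that case $R_hp_h=\alpha u_h$, while $R_hp=\alpha u+\frac{h^2}{12}\Delta_hp$. By \eqref{Rinv} and $\nrm{\Delta_hp}\le2|p|_2$,
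\[
\nrm{p-p_h}\le3\nrm{R_h(p-p_h)}\le3\alpha\nrm{u-u_h}+\tfrac12h^2|p|_2 ,
\]
which gives the second estimate. \qed

\section{Proof of Proposition \ref{prop}: the effect of dropping boundary values}\label{appD}

The elimination in \ref{appC} and the identity \eqref{error} hold for arbitrary real vectors $f_h,g_h$. Suppose that $g_h$ is nodal and $g\not\equiv0$ on $\partial\Omega$. By continuity, $g(\xi)\ne0$ at a boundary point $\xi$ that is not a corner. For small $h$, let $\xi_h$ be a boundary node nearest to $\xi$. At the interior node at distance $h$ from $\xi_h$ we have $B_h(g-g_h)=g(\xi_h)/12$. The moduli of the weights of $F_h+\ii\beta R_h$ sum to at most $20/(3h^2)+\beta$. The imaginary part of \eqref{error} at this node therefore gives
\[
\Big(\frac{20}{3h^2}+\beta\Big)\nrm{w-w_h}\ge\frac{\beta}{12}|g(\xi_h)|-Ch^4|w|_6 .
\]
The right-hand side has a positive limit as $h\to0$, which proves the claim. For $f$, take the real part instead. \qed

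\end{document}
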